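\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The Cost of Non-Consistent and Unacknowledged Dropouts in Event-Triggered Consensus with Exponential Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how the minimum inter-event time of consensus with triggering threshold $\beta\ee^{-\lambda t}$ depends on the number $N$ of agents, when each link may lose up to $\rho-1\geq1$ successive packets. The agents are single integrators on a connected undirected graph of bounded degree and algebraic connectivity $\lambda_2$. Their initial speeds are at most a large constant times $\rho\beta$, and their time-out lies between $1/\rho$ and $3/(\rho\lambda)$. For $\lambda\leq\lambda_2/\ln N$, the worst-case minimum inter-event time has exact order $1/(\rho\ln\ln N)$ with acknowledgments and consistent dropouts, $1/(\rho\sqrt{\ln N})$ with acknowledgments and non-consistent dropouts, and $1/(\rho\ln N)$ without acknowledgments. For $\lambda=\theta\lambda_2$, with $\theta\in(0,1)$ and $\rho$ fixed, it is $N^{-(1-\sqrt{1-\theta})/2+o(1)}$ in all cases. The guarantee of Garcia, Cao, and Casbeer for the same rule is at most $\lambda/\sqrt N$. Optimality is proved by constructing closed-loop executions in which short inter-event intervals occur.
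\end{abstract}

\section{Introduction}
Event-triggered consensus protocols let each agent decide from its own measurements when to broadcast \cite{DFJ,NGC}. A standard rule, due to Seyboth, Dimarogonas, and Johansson \cite{SDJ}, triggers a broadcast when the state differs from its last broadcast value by $\beta\ee^{-\lambda t}$. The rule can be implemented only if the transmitter keeps up with it, so the minimum inter-event time is a hardware requirement.

Garcia, Cao, and Casbeer \cite{GCC} added a time-out to this rule and proved that it tolerates small delays and a bounded number of successive dropouts. Their main theorem uses no acknowledgments. It allows dropouts that are \textit{non-consistent} in the sense of \cite{WSH}: a broadcast may reach some neighbors and miss others. They also obtained average consensus when dropouts are consistent and deliveries are acknowledged. Double integrators were treated in \cite{GCC2}. The estimates in \cite{SDJ,GCC} pass through Euclidean norms, and the inter-event time that \cite{GCC} certifies for an entire execution is at most $\lambda/\sqrt N$ in both of its settings. This leaves open whether network size really matters, and whether consistency and acknowledgments change the answer.

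Other rules use timers or dynamic variables to enforce a dwell time by design \cite{BN,DH}. They do not confine the error to a prescribed threshold, and our impossibility results do not concern them. A logarithmic dependence on $N$ appears in \cite{MALA} for noise-driven agents with impulsive inputs, where it comes from the minimum of $N$ independent exit times. We know of no earlier matching bounds in $N$ for the rule of \cite{SDJ,GCC}.

In this paper we give such bounds for undirected graphs of bounded degree, under the conditions \eqref{eq:standing} below on the time-out and the initial speeds. For $\lambda\leq\lambda_2/\ln N$, the reciprocal of the worst-case minimum inter-event time has order $\rho f(N)$, where $f(N)$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & consistent & non-consistent\\ \hline
acknowledged & $\ln\ln N$ \ (AC) & $\sqrt{\ln N}$ \ (AN)\\
unacknowledged & $\ln N$ \ (UC) & $\ln N$ \ (UN)
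\end{tabular}
\end{center}
Thus the polynomial loss in \cite{GCC} can be removed, but some dependence on $N$ must remain. Consistency improves the worst case only together with acknowledgments. We also find the exact power of $N$ when $\lambda$ is a fixed fraction of $\lambda_2$, and we show that the logarithmic guarantees fail on directed graphs. The main construction treats the dropouts as a relay controller that steers the network along a prescribed trajectory.

Section \ref{sec:pre} describes the model. Section \ref{sec:up} proves the guarantees in the table, and Section \ref{sec:low} shows that they are optimal. Faster thresholds are studied in Section \ref{sec:fast}. Section \ref{sec:ex} compares the bounds on two networks, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\textit{Notation}. The all-ones vector is $\mathbf 1$, the $i$th coordinate vector is $1_i$, and $v_+=\max(v,0)$. For $v=(v_i)$ with $v_i\in\mathbb R^n$ we put $\|v\|_\infty=\max_i\|v_i\|$, and a matrix $A$ acts on $v$ as $A\otimes I_n$. Inequalities between vectors are entrywise. Positive constants $c$ and $C$ may change from line to line.

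\subsection{Graph Theory}
Graphs are unweighted and have at most $N$ vertices, where $N\geq16$. Except in Corollary \ref{co:dir}, they are undirected and connected, with degrees at most $\Delta$. Agent $i$ listens to the agents in $\mathcal N_i$. We write $\mathcal A$ for the adjacency matrix, $L$ for the Laplacian, and $\lambda_2$ for the least real part of a nonzero eigenvalue of $L$. The matrix $P_t=\ee^{-Lt}$ is stochastic. In the undirected case $L=\nabla^{\rm T}\nabla$, where $\nabla$ is the incidence matrix for any orientation of the edges, and $\lambda_2\geq N^{-2}$.

We use two facts about a matrix $A$ with nonpositive off-diagonal entries. First, $\ee^{-At}\geq0$ for $t\geq0$. Second, if $A$ is symmetric and $A\varphi\geq\mu\varphi$ for a positive vector $\varphi$, then its eigenvalues are at least $\mu$. By the first fact, $A^{-1}\geq0$ when $A$ is positive definite.

\subsection{Problem Statement}
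The agents obey $\dot x_i=u_i$, with $x_i\in\mathbb R^n$. Let $\hat x_i$ be the state of agent $i$ at its latest event, and let $e_i=\hat x_i-x_i$. As in \cite{GCC}, the events of agent $i$ are $t_0=0$ and
\begin{align}
t_{k+1}=\min\{t>t_k:\ \|e_i(t)\|=\beta\ee^{-\lambda t}\ \text{ or }\ t=t_k+\bar\delta\}. \label{eq:rule}
\end{align}
At each event the agent broadcasts its state. Each link drops at most $\rho-1$ successive packets, where $\rho\geq2$, and delivers the others within time $d$. Let $x_{ij}$ be the sample of agent $i$ that last arrived at agent $j$, with $x_{ij}(0)=x_i(0)$, and let $e_{ij}=x_{ij}-x_i$. Communication is \textit{consistent} if $x_{ij}$ does not depend on $j$.

We consider both control laws of \cite{GCC}:
\begin{align}
u_i=\sum_{j\in\mathcal N_i}(x_{ji}-\hat x_i)\quad\text{(unacknowledged)},\qquad
u_i=\sum_{j\in\mathcal N_i}(x_{ji}-x_{ij})\quad\text{(acknowledged)}. \label{eq:laws}
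\end{align}
The second assumes immediate and reliable acknowledgments, so that agent $i$ knows $x_{ij}$. This gives the four cases in the table. Theorem 1 of \cite{GCC} treats UN, and Corollary 1 of \cite{GCC} treats AC.

A very short time-out or a very fast start would by itself produce short inter-event times. We therefore use the conditions
\begin{align}
1\leq\rho\bar\delta\leq3/\lambda,\qquad \|u(0)\|_\infty\leq K\rho\beta. \label{eq:standing}
\end{align}
The upper limit on $\bar\delta$ keeps the threshold comparable across a run of dropouts. The example in \cite{GCC} has $\rho\bar\delta=6$ and $3/\lambda=7.5$.

\section{Guaranteed inter-event times}\label{sec:up}
The first theorem establishes the orders in the table as guarantees, also in the presence of delays.

\begin{theorem}\label{th:up}
There is $c>0$, depending only on $\Delta$, with the following property. Assume \eqref{eq:standing}, $0<\lambda\leq\lambda_2/\ln N$, and $d\leq c/f(N)$. Then, in each of the four cases, the agents reach consensus asymptotically (on the initial average in cases AC and AN), and the events of every agent satisfy
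\begin{align}
\inf_k\,(t_{k+1}-t_k)\geq\frac{c}{\rho\,(K+f(N))},\qquad
\liminf_{k\to\infty}\,(t_{k+1}-t_k)\geq\frac{c}{\rho f(N)}. \label{eq:main}
\end{align}
\end{theorem}

\textit{Proof}. Fix an agent $i$ and let $p_t=P_t1_i$. The three values of $f$ come from the estimates
\begin{align}
\int_0^\infty\ee^{\lambda t}\|\dot p_t\|_1\,dt&\leq C\ln N, \label{eq:k1}\\
\int_0^\infty\ee^{\lambda t}\|\nabla\dot p_t\|_1\,dt&\leq C\sqrt{\ln N}, \label{eq:k2}\\
\int_0^\infty\ee^{\lambda t}\|L\dot p_t\|_1\,dt&\leq C\ln\ln N, \label{eq:k3}
\end{align}
which we prove first.

\textit{Pointwise estimates:} We have $P_t=\mathbb E\,(I-L/\Delta)^Y$, where $Y$ is Poisson with mean $\Delta t$. Differentiating the Poisson weights gives
\begin{align}
\|\dot p_t\|_1\leq\mathbb E|Y-\Delta t|/t\leq\sqrt{\Delta/t}. \label{eq:poisson}
\end{align}
For larger $t$ we use the fact that entropy production bounds temporal Fisher information \cite{NH}, and we include a short proof. For $t>0$ put $w_j=\dot p_j/p_j$ and
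\[
H=-\sum_jp_j\ln p_j,\qquad \mathcal I=\sum_jp_jw_j^2,\qquad \mathcal J=\sum_{\{j,k\}}\frac{(p_j-p_k)^2}{p_j+p_k},
\]
where $\{j,k\}$ runs over the edges. Then $0\leq H\leq\ln N$ and $\dot H=\sum_{\{j,k\}}(p_j-p_k)\ln(p_j/p_k)\geq2\mathcal J$. Summation by parts gives
\begin{align*}
\mathcal I&=-\sum_{\{j,k\}}(w_j-w_k)(p_j-p_k),\\
\dot{\mathcal I}&=\sum_j(2w_j\ddot p_j-w_j^2\dot p_j)=-\sum_{\{j,k\}}(w_j-w_k)^2(p_j+p_k).
\end{align*}
By Cauchy--Schwarz, $\mathcal I^2\leq-\dot{\mathcal I}\mathcal J$, so $\frac{d}{dt}\mathcal I^{-1}\geq2/\dot H$. Integrating over $[t/2,t]$ and applying Cauchy--Schwarz again, we obtain
\begin{align}
\|\dot p_t\|_1^2\leq\mathcal I(t)\leq\frac{2\,(H(t)-H(t/2))}{t^2}\leq\frac{2\ln N}{t^2}. \label{eq:fisher}
\end{align}
Entropy also controls spatial differences, in the spirit of \cite{BDKY}. Since $\|\nabla p_t\|_1^2\leq\Delta\mathcal J\leq\Delta\dot H/2$, for every vertex $j$ and every $T>0$ we have
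\begin{align}
\frac2T\int_0^{T/2}\|\nabla P_s1_j\|_1\,ds\leq\sqrt{\frac{\Delta\ln N}{T}}. \label{eq:grad}
\end{align}

\textit{Integrate the estimates:} Let $T_*=(\ln N)/\lambda_2\leq N^3$. For $t\geq T_*$, the spectral theorem gives $\|\dot p_t\|_1\leq\sqrt N\lambda_2\ee^{-\lambda_2t}$. Also $\lambda\leq\lambda_2/2$, $\|\nabla v\|_1\leq\Delta\|v\|_1$, and $\|Lv\|_1\leq2\Delta\|v\|_1$. Hence the times $t\geq T_*$ contribute at most $C$ to each integral. For $t\leq T_*$ we have $\ee^{\lambda t}\leq\ee$, so it remains to bound the unweighted integrals over $[1,N^3]$; the interval $[0,1]$ is covered by \eqref{eq:poisson}.

By \eqref{eq:fisher} and Cauchy--Schwarz,
\[
\Big(\int_1^T\|\dot p_t\|_1dt\Big)^2\leq2\ln T\int_1^T\frac{H(t)-H(t/2)}{t}\,dt\leq2\ln T\int_{T/2}^T\frac{H(t)}t\,dt\leq2\ln T\ln N.
\]
Taking $T=N^3$ proves \eqref{eq:k1}.

For \eqref{eq:k2}, the times $t\leq\ln N$ contribute at most $C\sqrt{\ln N}$ by \eqref{eq:poisson}. For $t\in[T,2T]$, write $\dot p_t=\sum_j\dot p_{t-s}(j)P_s1_j$ and average over $s\in[0,T/2]$. Then \eqref{eq:grad} and \eqref{eq:fisher} give
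\[
\int_T^{2T}\|\nabla\dot p_t\|_1dt\leq\sqrt{\frac{\Delta\ln N}{T}}\int_{T/2}^{2T}\|\dot p_t\|_1dt\leq\frac{C\ln N}{\sqrt T}.
\]
Summing over $T=2^k\ln N$, $k\geq0$, proves \eqref{eq:k2}.

Finally, $L\dot p_t=-(LP_{t/2})^21_i$, and \eqref{eq:poisson} and \eqref{eq:fisher} hold for every starting vertex. Thus $\|L\dot p_t\|_1\leq\min\{2\Delta/t,\,8(\ln N)/t^2\}$. Splitting the integral at $t=\ln N$ proves \eqref{eq:k3}.

\textit{Bound the errors:} Work on an initial time interval containing finitely many events, and let $V<\infty$ be the supremum of $\ee^{\lambda t}\|\dot x(t)\|_\infty$ there. Consider a link from $i$ to $j$. Among the last $\rho$ samples taken by time $(t-d)_+$, at least one has arrived by time $t$, counting the initial sample as delivered. Say it was taken at $t_k$. The sample held at time $t$ arrived no earlier, so it was taken at an event in $[t_k-d,t]$. Therefore $e_{ij}(t)$ is a sum of at most $\rho$ differences bounded by thresholds and at most two displacements over intervals of length at most $d$. All times involved lie in $[t-\rho\bar\delta-2d,t]$. By \eqref{eq:standing},
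\begin{align}
\|e_{ij}(t)\|\leq C(\rho\beta+dV)\ee^{-\lambda t}. \label{eq:err}
\end{align}
The same bound holds for $e_i$.

\textit{Bound the speeds:} The closed loop is $\dot x=-Lx+\xi$. By \eqref{eq:laws}, $\xi=g$ in cases UC and UN, $\xi=\nabla^{\rm T}g$ in case AN, and $\xi=Lg$ in case AC, where the entries of $g$ obey a bound of the form \eqref{eq:err}. Variation of constants gives
\begin{align}
\dot x_i(t)=(P_tu(0))_i+\xi_i(t)+\int_0^t\dot p_s^{\,\rm T}\xi(t-s)\,ds. \label{eq:duh}
\end{align}
Since $u(0)=-Lx(0)$ has zero mean, the first term has norm at most $K\rho\beta\min\{1,\sqrt N\ee^{-\lambda_2t}\}\leq2K\rho\beta\ee^{-\lambda t}$. Applying the appropriate one of \eqref{eq:k1}--\eqref{eq:k3} yields
\begin{align}
V\leq2K\rho\beta+Cf(N)(\rho\beta+dV). \label{eq:V}
\end{align}
For $d\leq1/(2Cf(N))$ we conclude that $V\leq C\rho\beta(K+f(N))$.

An interval ended by the time-out has length $\bar\delta\geq1/\rho$. An interval ended by the threshold satisfies $\beta\ee^{-\lambda t_{k+1}}\leq V\ee^{-\lambda t_k}(t_{k+1}-t_k)$, so its length is at least $\beta\ee^{-3}/V$. This excludes Zeno behavior and proves the first bound in \eqref{eq:main}.

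Because $\lambda<\lambda_2$, the first term of \eqref{eq:duh} is $o(\ee^{-\lambda t})$. Moreover, \eqref{eq:err} uses the speeds only in a window of fixed length before $t$. Hence $\limsup_{t\to\infty}\ee^{\lambda t}\|\dot x(t)\|_\infty$ satisfies \eqref{eq:V} with $K=0$, which gives the second bound.

\textit{Convergence:} The velocity is integrable and $Lx=\xi-\dot x\to0$, so the states have a common limit. The acknowledged inputs sum to zero and preserve the average. $\square$

\section{Dropout patterns that attain the bounds}\label{sec:low}
The preceding proof treats the errors as arbitrary bounded signals. Actual errors are sawtooth signals whose signs and timing are fixed by the motion of the agents, and the network chooses only which packets to drop. The next theorem shows that this choice is enough, even for $\rho=2$.

\begin{theorem}\label{th:low}
There are absolute constants $K_0,N_0,c>0$ with the following property. For each of the four cases and each $N\geq N_0$, there is a tree with at most $N$ vertices and degrees at most $4$ on which the following holds. For all $\rho\geq2$, $\beta>0$, $0<\lambda<\lambda_2$, and $\bar\delta\geq1/\rho$, there are an initial state with $\|u(0)\|_\infty=K_0\rho\beta$ and an admissible dropout pattern, with zero delays, for which some agent broadcasts at least $c\rho f(N)$ times within two time units.
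\end{theorem}

In particular, the first bound in \eqref{eq:main} is optimal up to a constant factor for fixed $K\geq K_0$ and $\Delta\geq4$.

\textit{Proof}. It suffices to use scalar states, scaled so that $\rho\beta=1$. A pattern for UC is also a pattern for UN.

\textit{Dropouts as inputs:} A \textit{channel} $\gamma$ is a set of links with a common sender $j(\gamma)$ that drop the same packets. Links outside all channels drop nothing. Let $y_\gamma$ be the value held by the receivers of $\gamma$ minus $\hat x_{j(\gamma)}$. We have
\begin{align}
\dot x=-L(x+e)+By,\qquad L=BM, \label{eq:BM}
\end{align}
for each of the following choices.
\begin{center}
\begin{tabular}{l|l|c|c}
case & channels & $B$ & $M$\\ \hline
AC & for each agent, all its outgoing links & $-L$ & $-I$\\
AN & for each edge, one of its two links & $\nabla^{\rm T}$ & $\nabla$\\
UC & for each agent, all its outgoing links & $\mathcal A$ & $\mathcal A^{-1}L$\\
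UN & for each agent, one of its incoming links & $I$ & $L$
\end{tabular}
\end{center}
In case AN, $B$ adds $y_\gamma$ at the receiver and subtracts it at the sender. The last row is needed only for Corollary \ref{co:dir}. Our graph for UC will have $\mathcal A$ invertible, and in all our examples $\|B\|_\infty,\|M\|_\infty\leq32$.

\textit{Steering claim:} Let $\sigma$ be a vector of signs $\pm1$ in the range of $L$. Let $q^*(t)$ be a $C^2$ vector indexed by channels, with $q^*(0)=0$. Suppose that for all $i$ and all $t\in[0,T]$,
\begin{gather}
\sigma_i(P_t\sigma)_i\geq1/9, \label{eq:back}\\
\|\dot q^*+MBq^*\|_\infty\leq1/32,\qquad\|B\ddot q^*\|_\infty\leq1,\qquad\sigma_i(B\dot q^*)_i\geq-1. \label{eq:ref}
\end{gather}
We claim that there is an absolute constant $K_0$ such that, if $\lambda T\leq1/K_0$ and $-Lx(0)=K_0\sigma$, some admissible dropout pattern gives
\begin{align}
\|\dot x-B\dot q^*\|_\infty\leq2K_0\quad\text{on }[0,T]. \label{eq:track}
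\end{align}

\textit{Proof of the claim:} In this step the constants in $O(\cdot)$ do not depend on $K_0$. Put
\[
\kappa=\frac{(\rho-1)\beta}4\in\Big[\frac18,\frac14\Big],\qquad\bar e=-\frac\beta2\sigma,\qquad\bar y_\gamma=-\kappa\sigma_{j(\gamma)}.
\]
Define $r$ and $q$ by $r(0)=x(0)$, $q(0)=0$, and
\begin{align}
\dot r&=-L(r+\bar e)+B\bar y,\nonumber\\
\dot q&=-MBq-(\dot q^*+MBq^*)-M(e-\bar e)+(y-\bar y). \label{eq:q}
\end{align}
By \eqref{eq:BM}, $x=r+Bq^*+Bq$. Also $\dot r(t)=P_t\dot r(0)=K_0P_t\sigma+O(1)$ and $\ddot r=O(K_0)$.

A \textit{cycle} of channel $\gamma$ runs from one delivery, or from time $0$, to the next delivery. If $\sigma_{j(\gamma)}q_\gamma>0$ at the start of a cycle, drop $\rho-1$ packets and deliver the following one; call this cycle long. Otherwise deliver the next packet; call this cycle short. This pattern is admissible, and $\|e\|_\infty,\|y\|_\infty\leq1$.

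Let $\varepsilon_0=2^{-15}$, and consider the execution on $[0,T]$ for as long as $\|q\|_\infty\leq\varepsilon_0$. Then $\|MBq\|_\infty\leq1/32$ and $\dot q=O(1)$, so
\begin{align}
\dot x=\dot r+B\dot q^*+O(1). \label{eq:vel}
\end{align}
The speeds are thus bounded and events do not accumulate. By \eqref{eq:back} and \eqref{eq:ref}, $\sigma_i\dot x_i\geq K_0/10$ when $K_0$ is large. Hence no time-out occurs, and every cycle lasts at most $10/K_0$. Over that length of time $\dot r+B\dot q^*$ changes by $O(1)$, so each speed is constant up to a factor $1+O(1/K_0)$. The threshold is $\beta(1+O(1/K_0))$.

It follows that the mean of $e_i-\bar e_i$ over a complete inter-event interval is $O(1/K_0)$. During a complete long cycle, $-\sigma_{j(\gamma)}y_\gamma$ takes the values $0,\beta,\ldots,(\rho-1)\beta$ for equal lengths of time, with values and lengths correct up to factors $1+O(1/K_0)$. During a short cycle, $y_\gamma=0$. The mean of $\sigma_{j(\gamma)}(y_\gamma-\bar y_\gamma)$ is therefore $-\kappa+O(1/K_0)$ over a long cycle and $\kappa$ over a short one.

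Suppose that $\|q\|_\infty$ first reaches $\varepsilon_0$ at a time $t\leq T$, with $\sigma_{j(\gamma)}q_\gamma(t)=\varepsilon_0$. Let $s<t$ be the last zero of $q_\gamma$. Every cycle of $\gamma$ that starts in $(s,t]$ is long. Integrate \eqref{eq:q} over $[s,t]$. The incomplete cycles and inter-event intervals at the two ends contribute $O(1/K_0)$, so
\[
\varepsilon_0\leq\Big(\frac1{32}+\frac1{32}-\kappa+O(1/K_0)\Big)(t-s)+O(1/K_0).
\]
This is false for large $K_0$. If instead $\sigma_{j(\gamma)}q_\gamma(t)=-\varepsilon_0$, the cycles are short and the same contradiction results. Thus \eqref{eq:vel} holds on $[0,T]$, which proves \eqref{eq:track}.

\textit{The graphs:} Let $h=\lfloor\log_2(N/12)\rfloor$. Start with a complete binary tree of height $h$. We allow appendages, each attached to only one vertex of this tree. Take two copies of the result and join their roots by an edge. Let $\sigma$ be $1$ on the first copy and $-1$ on the second. It has zero mean, so it lies in the range of $L$.

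On vectors that change sign when the copies are exchanged, $L$ acts as a matrix $L_+$: the Laplacian of one copy, with $2$ added to the diagonal entry of the root. Put $\varphi=1-\frac232^{-k}$ at depth $k$, and give each appendage the value at its point of attachment. Then $L_+\varphi$ vanishes except at depth $h$, where it equals $\frac232^{-h}$. So $L_+\varphi\leq2^{-h}\varphi$ and $\frac13\leq\varphi\leq1$. Consequently
\begin{align}
\lambda_2\leq2^{-h},\qquad \ee^{-L_+t}\mathbf 1\geq\ee^{-L_+t}\varphi\geq\exp(-2^{-h}t)\,\varphi. \label{eq:tree}
\end{align}
Thus \eqref{eq:back} holds for $T\leq2^h$. Below we use $T=O(2^{h/2})$, so $\lambda T\leq1/K_0$ for large $N$.

\textit{Two profiles:} For $(a,b)\in\{(1,2),(\frac12,\frac12),(0,1)\}$, define
\[
DF(k,t)=\partial_tF(k,t)-a\,[F(k-1,t)-F(k,t)]-b\,[F(k+1,t)-F(k,t)].
\]
Given a target $(k_*,t_*)$, set $T=t_*+1$ and use the coordinates $s=t-t_*$ and $z=k-k_*+(b-a)s$. Then $\partial_t=\partial_s+(b-a)\partial_z$. By Taylor's formula, $DF=F_s+O(\sup|F_{zz}|)$, with the supremum over $[z-1,z+1]$. The polynomial $Q=z^2+(a+b)s$ satisfies $DQ=0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

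The first profile adapts the classical construction of a function with bounded Laplacian and unbounded second derivatives \cite[Ch.~4]{GT}:
\[
\Phi=\sum_{\nu=1}^JQ(z,s)\,\chi(2^{-\nu}z)\,\chi(4^{-\nu}s),\qquad t_*=2\cdot4^J.
\]
It vanishes with all derivatives at $t=0$, and it is supported in $|k-k_*|\leq3\cdot4^J$. By scaling, the derivative $\partial_z^l\partial_s^{l'}$ of the $\nu$th term is $O(2^{\nu(2-l-2l')})$, which is $O(1)$ when $l+2l'\geq2$.

Fix $(z,s)$, put $R=\max\{|z|,\sqrt{|s|}\}$, and consider the neighborhood $|z'-z|\leq2$, $|s'-s|\leq1$. There the terms with $2^\nu\geq R+2$ equal $Q$, and those with $2^{\nu+1}\leq R-2$ vanish. At most three other terms remain. Hence $D\Phi=O(1)$. Let $m=m(z,s)\geq0$ count the terms of the first kind. For $k=k_*$ and $|s|\leq1$ we have $m\geq J-1$.

The second profile, used when $b-a=1$, is a moving step:
\[
\Psi=t\,\arctan(z/\sqrt{t_*})\,\chi(z/t_*),\qquad0\leq t\leq T.
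\]
It vanishes at $t=0$ and is supported in $|k-k_*|\leq3t_*$. The derivatives $\Psi_s,\Psi_{ss},\Psi_{sz},\Psi_{zz}$ are $O(1)$. Hence $D\Psi$, $\partial_t^2\Psi$, and $\partial_z\partial_t\Psi$ are $O(1)$, while
\begin{align}
\partial_t\Psi=\frac{t\,\chi(z/t_*)}{\sqrt{t_*}\,(1+z^2/t_*)}+O(1). \label{eq:step}
\end{align}
This is bounded below everywhere. It equals $\sqrt{t_*}+O(1)$ for $k=k_*$ and $|s|\leq1$.

In the three cases that follow, $\varepsilon$ is a small absolute constant, the profile is placed on the first copy, and unspecified entries are zero.

\textit{Case AC:} Use no appendages. Take $(a,b)=(1,2)$, $k_*=\lfloor h/2\rfloor$, and $J=\lfloor\log_4(h/10)\rfloor$. Put $q^*=\varepsilon\Phi(k,t)$ at depth $k$. The support stays away from the root and the leaves, so $\dot q^*+MBq^*=\varepsilon D\Phi=O(\varepsilon)$. At these depths $-L\partial_tQ=2$ and $L\partial_t^2Q=0$. Therefore
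\[
B\dot q^*=\varepsilon(2m+O(1)),\qquad B\ddot q^*=O(\varepsilon).
\]
Here $J$ has order $\ln\ln N$.

\textit{Case AN:} Use the same graph, $a$, $b$, and $k_*$, with $t_*=\lfloor h/8\rfloor$. Direct the channels within each copy from child to parent. Put $q^*(k)=\varepsilon\Psi(k,t)$ on the edges between depths $k-1$ and $k$. At depth $k$ we have $(Bq^*)(k)=2q^*(k+1)-q^*(k)$, and $(MBq^*)(k)=3q^*(k)-q^*(k-1)-2q^*(k+1)$. Therefore
\[
\dot q^*+MBq^*=\varepsilon D\Psi=O(\varepsilon),\qquad B\dot q^*=\varepsilon(\partial_t\Psi+O(1)),\qquad B\ddot q^*=O(\varepsilon).
\]
Here $\sqrt{t_*}$ has order $\sqrt{\ln N}$.

\textit{Case UC:} Append a path with vertices $k=1,\ldots,2^h$ to one leaf of each copy, and let $\mathcal A_0$ be the resulting adjacency matrix. Then attach a new pendant vertex to every vertex. The graph has at most $12\cdot2^h$ vertices, and
\[
\mathcal A=\begin{bmatrix}\mathcal A_0&I\\I&0\end{bmatrix},\qquad\mathcal A^{-1}=\begin{bmatrix}0&I\\I&-\mathcal A_0\end{bmatrix},\qquad\|\mathcal A^{-1}\|_\infty\leq4.
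\]
Take $a=b=\frac12$, $k_*=2^{h-1}$, and $J=\lfloor h/4\rfloor$. Define $q^*$ by letting $Bq^*$ equal $\varepsilon\Phi$ on the path and $\varepsilon(\Phi-\partial_t\Phi)$ on its pendant vertices. Then $(\frac d{dt}+L)Bq^*$ equals $2\varepsilon D\Phi$ on the path and $-\varepsilon\partial_t^2\Phi$ on those pendant vertices. Multiplying by $\mathcal A^{-1}$ and using $\partial_tQ=1$, we obtain
\[
\dot q^*+MBq^*=O(\varepsilon),\qquad B\dot q^*=\varepsilon(m+O(1)),\qquad B\ddot q^*=O(\varepsilon).
\]
Here $J$ has order $\ln N$.

\textit{Count the events:} In each case \eqref{eq:ref} holds for small $\varepsilon$. An agent $i$ at position $k_*$ has $(B\dot q^*)_i\geq cf(N)$ throughout $[t_*-1,t_*+1]$. By \eqref{eq:track}, it moves at least $2cf(N)-4K_0$ during that interval. It moves at most $\beta=1/\rho$ between events, which proves the theorem for large $N$. $\square$

\textit{Remark 1}. The dropout patterns are causal, and every agent starts at a speed that does not depend on $N$. The bursts occur at finite times. We do not claim that the second, asymptotic bound in \eqref{eq:main} is optimal.

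The main theorem of \cite{GCC} allows directed graphs. No logarithmic guarantee is possible in that generality.

\begin{corollary}\label{co:dir}
For every large $N$ there is a directed graph with a spanning tree, at most $N$ vertices, and in-degrees at most $3$, on which the conclusion of Theorem \ref{th:low} holds in case UN with $\sqrt N$ in place of $f(N)$, for all $0<\lambda\leq\lambda_2/\ln N$.
\end{corollary}

\textit{Proof}. Append to each binary tree a directed path $k=1,\ldots,2^h$, in which $k$ listens only to $k+1$ and the last vertex listens to a leaf. The Laplacian is block triangular, and the path blocks have only the eigenvalue $1$. So $\sigma$ remains in the range of $L$, and \eqref{eq:tree} remains valid. Use the UN channels, with $(a,b)=(0,1)$, $k_*=2^{h-1}$, $t_*=2^{h-3}$, and $q^*=\varepsilon\Psi$ on the first path. Then $T\leq2^h$ and $\lambda T\leq1/\ln N$. Since $B=I$ and $\dot q^*+Lq^*=\varepsilon D\Psi$, condition \eqref{eq:ref} holds. The steering claim and \eqref{eq:step} give a speed of at least $c\sqrt N$ for two time units. $\square$

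\section{Faster thresholds}\label{sec:fast}
The analysis in \cite{GCC} permits $\lambda$ to approach $\lambda_2$. When $\lambda/\lambda_2$ is fixed, a power of $N$ is unavoidable, even with reliable links. Define
\[
\alpha(\theta)=\frac{1-\sqrt{1-\theta}}2,\qquad0<\theta<1.
\]
This is the smaller root of $4\alpha(1-\alpha)=\theta$, a relation familiar from $L^p$ spectral theory on hyperbolic spaces \cite{DST}.

\begin{theorem}\label{th:fast}
Fix $0<\theta<1$ and $\eta>0$.
\begin{enumerate}
\item There is $c=c(\Delta,\theta,\eta)>0$ such that, if \eqref{eq:standing} holds, $0<\lambda\leq\theta\lambda_2$, and $d\leq cN^{-\alpha(\theta)-\eta}$, then in all four cases the agents reach consensus and all inter-event times are at least $cN^{-\alpha(\theta)-\eta}/(\rho(1+K))$.
\item For every large $N$ there are a connected undirected graph with at most $N$ vertices and degrees at most $7$, and an initial state with $\|u(0)\|_\infty=\beta$, with the following property. For $\lambda=\theta\lambda_2$, any $\bar\delta>0$, and no dropouts or delays, some inter-event time is at most $N^{-\alpha(\theta)+\eta}$.
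\end{enumerate}
\end{theorem}

\textit{Proof}. \textit{The guarantee:} Choose $a$ with $\alpha(\theta)<a<\min\{\frac12,\alpha(\theta)+\eta\}$, and choose $\theta'\in(\theta,4a(1-a))$. Put $\mu=\theta'\lambda_2$. We first show that
\begin{align}
\|P_tv\|_\infty\leq CN^a\ee^{-\mu t}\|v\|_\infty\quad\text{whenever }\textstyle\sum_iv_i=0. \label{eq:decay}
\end{align}
By projection we may take scalar entries and $\|v\|_\infty=1$. In the proof of \eqref{eq:decay}, norms and inner products refer to the uniform probability measure.

Choose $\Gamma>1$ so that $\mu'=4a(1-a)(1-\Gamma^{-2})\lambda_2$ exceeds $\mu$. Let $g=(|P_tv|-\Gamma\ee^{-\mu t})_+$ and $r=1/a$. Since $\|P_tv\|_2\leq\ee^{-\mu t}$, the support of $g$ has measure at most $\Gamma^{-2}$. Every vector $w$ supported there satisfies $\langle w,Lw\rangle\geq(1-\Gamma^{-2})\lambda_2\|w\|_2^2$. Apply on each edge the Stroock--Varopoulos inequality
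\[
(y-z)(y^{r-1}-z^{r-1})\geq\frac{4(r-1)}{r^2}\,(y^{r/2}-z^{r/2})^2,\qquad y,z\geq0.
\]
This gives $\langle g^{r-1},Lg\rangle\geq\mu'\|g\|_r^r$. On the support of $g$ we have $\dot g\leq-Lg+\mu\Gamma\ee^{-\mu t}$. Hence
\[
\frac1r\frac d{dt}\|g\|_r^r\leq-\mu'\|g\|_r^r+\mu\Gamma\ee^{-\mu t}\|g\|_r^{r-1}.
\]
As $g(0)=0$, it follows that $\|g\|_r\leq\mu\Gamma\ee^{-\mu t}/(\mu'-\mu)$. Now $\|g\|_\infty\leq N^a\|g\|_r$ proves \eqref{eq:decay}.

Return to \eqref{eq:duh}, and bound its first term by \eqref{eq:decay}. In the integral write $\dot p_s=P_{(1-b)s}\dot p_{bs}$, where $b=1-\theta/\theta'$. The entries of $\dot p$ sum to zero, so we may subtract the mean of $\xi$. Then \eqref{eq:decay} gives $\|\dot p_s^{\,\rm T}\xi\|\leq CN^a\ee^{-\lambda s}\|\dot p_{bs}\|_1\|\xi\|_\infty$. By \eqref{eq:k1} without its weight, \eqref{eq:V} becomes
\[
V\leq CN^aK\rho\beta+CN^a(\ln N)(\rho\beta+dV).
\]
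The proof of part 1 now ends as that of Theorem \ref{th:up}.

\textit{The graph for part 2:} Choose $a>0$ with $\alpha(\theta)-\eta<a<\alpha(\theta)$. Then choose $\theta_1,\theta_2$ with
\[
4a(1-a)<\theta_1<\theta\theta_2,\qquad\theta_2<1.
\]
Fix a small $\varepsilon>0$ and let $h\to\infty$. Put $\ell=h^2$, $\Lambda=\varepsilon^2/(4\ell^2)$, and $\mu=\theta_1\Lambda$.

For $k=0,\ldots,h$, level $k$ has $n_k=\lceil h(1+\varepsilon)^k\rceil$ vertices. It carries a graph with degrees at most $4$ whose Laplacian $L_k$ has second eigenvalue at least an absolute constant $c_0\in(0,2]$. Such graphs exist for all large sizes, for example random $4$-regular graphs \cite{F}. Join each vertex of level $k+1$ to one vertex of level $k$ by a new path of $\ell$ edges. Do this so that each vertex $i$ of level $k<h$ has $c_i\in\{1,2\}$ paths to level $k+1$. Finally, take two copies and join corresponding vertices of their last levels.

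The degrees are at most $7$, and the number of vertices has order $h^3(1+\varepsilon)^h$. Taking the largest $h$ for which it is at most $N$ gives $(1+\varepsilon)^h=N^{1-o(1)}$.

\textit{Comparison functions:} For $0<b\leq\frac12$ and $0<\nu<1$, put $\zeta=(1+\varepsilon)^{-b}$ and $\omega=\nu\varepsilon^2/4$. Let $w_h=0$. For $k<h$, let $w_k$ be the zero-mean solution of
\[
(L_kw_k)_i=-(1-\zeta-\omega/2)\,(c_i-n_{k+1}/n_k).
\]
The right side has zero mean and entries of size at most $1$. Thus $\|w_k\|_\infty\leq\int_0^\infty\min\{1,\sqrt{n_k}\ee^{-c_0t}\}dt=O(h)$.

Put $\varphi=\zeta^k(1+w_k/\ell)$ on level $k$. At the $j$th vertex of a path from level $k$ to level $k+1$, let $\varphi$ be the linear interpolation of its end values plus $\zeta^k\omega j(\ell-j)/(2\ell^2)$. At interior vertices of this path,
\[
L\varphi=\nu\Lambda\zeta^k=\nu\Lambda\big(1+O(\varepsilon)+O(1/h)\big)\varphi.
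\]
On a level $0<k<h$, the choice of $w_k$ removes the dependence on $c_i$, and
\begin{align*}
\ell\zeta^{-k}L\varphi&=(1+\varepsilon)\Big(1-\zeta-\frac\omega2\Big)+\Big(1-\frac1\zeta-\frac\omega{2\zeta}\Big)+O(1/h)\\
&=\frac{\varepsilon^2}4\big(4b(1-b)-\nu+O(\varepsilon)\big)+O(1/h).
\end{align*}
On level $0$ the second summand in the first line is absent, and the first summand is positive. Note also that $\ell\Lambda\to0$.

Let $\varphi^+$ correspond to $b=\frac12$ and some $\nu\in(\theta_2,1)$. Let $\varphi^-$ correspond to $b=a$ and some $\nu\in(4a(1-a),\theta_1)$. For small $\varepsilon$ and large $h$ we have shown that
\begin{align}
L\varphi^+\geq\theta_2\Lambda\varphi^+\ \text{ off level }h,\qquad L\varphi^-\leq\mu\varphi^-\ \text{ off levels }0\text{ and }h. \label{eq:bar}
\end{align}

\textit{The spectral gap:} Let $S$ be the union of the two last levels. Let $L'$ be the Laplacian without the edges inside $S$, and let $I_S$ be the diagonal indicator matrix of $S$. The graph on $S$ is the Cartesian product of a level graph with an edge, so its second eigenvalue is at least $c_0$. Hence $v^{\rm T}Lv\geq v^{\rm T}(L'+c_0I_S)v$ whenever $\sum_{i\in S}v_i=0$.

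Place $\varphi^+$ on both copies. On $S$ we have $L'\varphi^+=O(1/\ell)\varphi^+$. Together with \eqref{eq:bar}, this gives $(L'+c_0I_S)\varphi^+\geq\theta_2\Lambda\varphi^+$ everywhere. The Courant--Fischer theorem now yields $\lambda_2\geq\theta_2\Lambda$, so
\begin{align}
\lambda/\mu\geq\theta\theta_2/\theta_1>1. \label{eq:ratio}
\end{align}

\textit{Amplification:} As before, let $L_+$ represent $L$ on vectors that change sign between the copies. It is the Laplacian of one copy with $2$ added to the diagonal on level $h$. Its eigenvalues are at least $\lambda_2>\mu$, so $L_+^{-1}\geq0$ and $(L_+-\mu I)^{-1}\geq0$.

The vector $\psi=(\varphi^--2\varphi^+)_+$ vanishes on level $0$. Off level $h$ we have $(L_+-\mu I)\psi\leq0$. This follows from \eqref{eq:bar} where $\psi>0$, and from $\psi\geq0$ where $\psi=0$. On level $h$, $(L_+-\mu I)\psi\leq7(1+\varepsilon)^{-ah}$. Since $a<\frac12$, there is a level, independent of $h$, on which $\psi$ exceeds a positive constant. Therefore
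\begin{align}
\|(L_+-\mu I)^{-1}\mathbf 1\|_\infty\geq c(1+\varepsilon)^{ah}=N^{a-o(1)}. \label{eq:res}
\end{align}

\textit{The execution:} Let $x(0)=\beta L_+^{-1}\mathbf 1$ on the first copy, and take its negative on the second. Every initial speed is $\beta$. The vector $v$ equal to $\ell/4+j(\ell-j)/2$ at the $j$th vertex of each path satisfies $L_+v\leq\mathbf 1$. Hence $x(0)\geq(\beta\ell/4)\mathbf 1$ on the first copy.

With reliable links, both laws give $\dot x=-L(x+e)$. The two copies keep opposite states, and $x(t)\to0$. Let $\tau$ be the infimum of all inter-event times; we may assume $\tau>0$. Summing the thresholds at the events after time $t$ gives
\begin{align}
|x_i(t)|\leq\beta\ee^{-\lambda t}\Big(2+\frac1{\lambda\tau}\Big). \label{eq:tail}
\end{align}
On the first copy define $X=\int_0^\infty\ee^{\mu t}x\,dt$ and $E=\int_0^\infty\ee^{\mu t}e\,dt$. Then $\|E\|_\infty\leq\beta/(\lambda-\mu)$. Integration by parts and \eqref{eq:ratio} give, for large $h$,
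\[
(L_+-\mu I)(X+E)=x(0)-\mu E\geq\beta\Big(\frac\ell4-\frac\mu{\lambda-\mu}\Big)\mathbf 1\geq\beta\mathbf 1.
\]
Combining this with \eqref{eq:res} and \eqref{eq:tail}, we obtain
\[
N^{a-o(1)}\leq\frac{\|X+E\|_\infty}\beta\leq\frac1{\lambda-\mu}\Big(3+\frac1{\lambda\tau}\Big).
\]
Both $1/\lambda$ and $1/(\lambda-\mu)$ are $O(h^4)=N^{o(1)}$. Thus $\tau\leq N^{-a+o(1)}$, which proves part 2. $\square$

\textit{Remark 2}. The graphs in part 2 have $\lambda_2=O(\ell^{-2})$, as a test vector supported on one path shows. So they satisfy \eqref{eq:standing} for any fixed $\rho$, $\bar\delta\geq1/\rho$, and $K\geq1$ when $N$ is large. Since $\alpha(\theta)<\frac12$ and $\alpha(\theta)\to\frac12$ as $\theta\to1$, the factor $\sqrt N$ in \cite{GCC} has the right exponent on these classes of undirected graphs only in the limit $\lambda/\lambda_2\to1$.

\section{Example}\label{sec:ex}
We compare the guarantees analytically. In the notation of \cite{GCC}, the bounds on the inter-event time and on the delay converge, as time increases, to
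\[
\frac1{\hat\lambda}\ln\Big(1+\frac{\beta\lambda}{H_2}\Big)\qquad\text{and}\qquad\frac1{\hat\lambda}\ln\Big(1+\frac{\gamma_d\lambda}{H_2}\Big).
\]
On a connected undirected graph with $N$ agents, the definition of $H_2$ gives $H_2\geq\sqrt N\max\{\beta,\gamma_d\}/\hat\lambda$. The same holds for the constant $K_2$ that replaces $H_2$ in case AC. Both limits are therefore at most $\lambda/\sqrt N$.

Consider first a path of $N$ agents. Here $\lambda_2\leq\pi^2/N^2$, so every tuning in \cite{GCC} certifies inter-event times and delays of at most $\pi^2N^{-5/2}$. With $\lambda=\lambda_2/\ln N$ and \eqref{eq:standing} for fixed $K$, Theorem \ref{th:up} certifies inter-event times $c/(\rho\ln N)$ and delays $c/\ln N$ without acknowledgments.

Consider next two complete binary trees joined at their roots, with $N$ agents in total. By \eqref{eq:tree}, the guarantee of \cite{GCC} is $O(N^{-3/2})$. Assume $\lambda\leq\lambda_2/\ln N$ and \eqref{eq:standing} with $K=K_0$, and use the acknowledged law. This is the graph used for cases AC and AN in Theorem \ref{th:low}. Its worst-case minimum inter-event time has order $1/(\rho\ln\ln N)$ if each broadcast reaches all neighbors or none. The order becomes $1/(\rho\sqrt{\ln N})$ if the links may fail separately.

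\section{Conclusions}\label{sec:con}
We determined the worst-case minimum inter-event time of the exponential threshold rule on undirected graphs of bounded degree, under the conditions \eqref{eq:standing}. For $\lambda\leq\lambda_2/\ln N$ the bounds match up to constants, and they separate three communication models. For a fixed ratio $\lambda/\lambda_2$ they match in the exponent of $N$. We have not determined the exact order for directed graphs, the exact order for slow thresholds with reliable links, or the largest admissible delay. It also remains open whether bursts of the same size can recur at arbitrarily late times.

\end{document}
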